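# A SHORT PROOF OF THE YE–ZHU OPTIMALITY CONDITIONS FOR BILEVEL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhu obtained a Kuhn–Tucker type necessary condition for a partially calm bilevel programming problem (BLPP) by nonsmooth analysis of the lower level value function. We prove their theorem with only the classical Fritz John rule and separation in Euclidean space. The idea is to make the length of the leader's step a variable of the follower's problem. No continuity property, directional derivative or subgradient of the value function is needed. The assumptions are those on which the original proof rests: the data are $C^1$, the lower level problem is inf-compact, and the leader's decision and all corresponding lower level solutions are interior to the abstract constraint sets, with the Mangasarian–Fromovitz condition holding at those solutions. Two examples show that inf-compactness and interiority cannot be omitted.

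**Key words:** bilevel programming problem, optimality conditions, partial calmness, Fritz John rule

## 1 Introduction

Consider a leader who chooses $x\in X\subset R^{n_1}$, and a follower who responds with $y\in Y\subset R^{n_2}$ by solving

$$(P_x)\qquad \min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\ \ y\in Y .$$

Write $\Sigma_x$ for the solution set of $(P_x)$ and $V(x)\in[-\infty,+\infty]$ for its infimum. When ties are broken in the leader's favour, the leader's problem is

$$\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in\Sigma_x .$$

Here $F$ and $f$ are real valued and $g$ takes values in $R^m$. An equivalent single level problem is

$$\text{SLPP}\qquad \min\ F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)=0,\ \ g(x,y)\le0,\ \ x\in X,\ y\in Y .$$

Ye and Zhu [13] observed that the standard constraint qualifications fail for SLPP and introduced partial calmness in their place. Their main result, [13, Theorem 4.3], is a Kuhn–Tucker type condition containing a convex combination of gradients of the lower level Lagrangian. Its proof uses Clarke's sensitivity theorem [2, Theorem 6.5.2] to estimate the limiting and singular subgradients of $V$. It then deduces that $V$ is Lipschitz, passes to the generalized gradient, and applies a nonsmooth multiplier rule. Later treatments [1, 3, 8, 12] vary the hypotheses or sharpen the conclusion, and again go through subdifferential estimates for $V$.

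A more classical route is to combine separation with the bounds of Gauvin and Tolle [5] and Gauvin and Dubeau [4] on the Dini derivatives of $V$. The usual proof of the relevant bound takes solutions of perturbed problems, moves them back into the unperturbed feasible set, estimates the cost of doing so, and dualizes. The closest work of this kind concerns generalized semi-infinite programming. Jongen, Rückmann and Stein [7] proved a Fritz John condition for such problems with no lower level constraint qualification. Rückmann and Shapiro [10] and Stein [11] developed the directional derivative approach, and [11] contains a short proof of the theorem of [7].

The purpose of this paper is to remove the sensitivity analysis. Given a direction for the leader, we minimize one smooth function jointly over the step length and the follower's variable. Partial calmness forces the optimal step to be positive. The ordinary Fritz John conditions of this problem then supply both a lower level multiplier and the inequality needed for separation. No points have to be moved, no remainders estimated, and no linear program dualized. The constraint qualification enters only in a final division.

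Several ingredients are borrowed. Applying separation to a compact set of normalized lower level multipliers follows [7], and our Proposition 3.1 plays the part of the lower Dini bound in [4, 5]. Minimizing over an interval so as to leave an endpoint is the device of Rolle's theorem, which Zagrodny [14] used in nonsmooth analysis. Our contribution is the proof that results from applying this device directly to the smooth data of BLPP.

Section 2 recalls two textbook facts. Sections 3 and 4 contain the proof, under assumptions (A1)–(A3) stated in Section 3. Section 5 shows that the inf-compactness and interiority assumptions, which [13] uses but does not repeat in its Theorem 4.3, cannot be omitted.

## 2 Smooth optimization background

We use Carathéodory's theorem: every point of the convex hull $\operatorname{co}A$ of a set $A\subset R^N$ is a convex combination of at most $N+1$ points of $A$. In particular, $\operatorname{co}A$ is compact when $A$ is [9, Section 17]. The next two results are classical, and we include their proofs.

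**Proposition 2.1 (Gordan's alternative)** *Let $A\subset R^N$ be compact. If no vector $d$ satisfies $\langle a,d\rangle<0$ for all $a\in A$, then $0\in\operatorname{co}A$.*

**Proof.** The hypothesis implies $A\neq\emptyset$. The point $b$ of least norm in $\operatorname{co}A$ satisfies $\langle a,b\rangle\ge\|b\|^2$ for all $a\in A$. If $b\ne0$, then $d=-b$ contradicts the hypothesis. ∎

**Proposition 2.2 (Fritz John rule [6])** *Let $h_0,\dots,h_l$ be $C^1$, and let $\xi$ be a local minimizer of $h_0$ subject to $h_j\le0$, $j=1,\dots,l$. Then there are $\gamma_0,\dots,\gamma_l\ge0$, not all zero, such that $\sum_{j=0}^l\gamma_j\nabla h_j(\xi)=0$ and $\gamma_jh_j(\xi)=0$ for $j\ge1$.*

**Proof.** Let $A$ consist of $\nabla h_0(\xi)$ and the gradients of the active constraints. A vector $d$ with $\langle a,d\rangle<0$ on $A$ would be a feasible direction of descent. Apply Proposition 2.1. ∎

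## 3 The lower level problem with a variable step length

Write $w=(x,y)$, and use $z$ for a second copy of the follower's variable. Fix $\bar w=(\bar x,\bar y)$ with $\bar y\in\Sigma_{\bar x}$, and put $\bar I=\{j: g_j(\bar w)=0\}$. Our assumptions are the following.

**(A1)** $F$, $f$ and $g$ are $C^1$ on $R^{n_1+n_2}$.

**(A2)** $\bar x\in\operatorname{int}X$ and $\Sigma_{\bar x}\subset\operatorname{int}Y$.

**(A3)** For some $\varepsilon>0$, the following set is compact:
$$K=\{(x,z):\ \|x-\bar x\|\le\varepsilon,\ z\in Y,\ g(x,z)\le0,\ f(x,z)\le V(\bar x)+\varepsilon\}.$$

**Definition 3.1** ([13, Definition 4.1]) SLPP is *partially calm* at $\bar w$ with modulus $\mu>0$ if there is $\delta>0$ such that
$$F(w)-F(\bar w)+\mu|u|\ge0$$
whenever $|u|<\delta$, $w\in X\times Y$, $\|w-\bar w\|<\delta$, $g(w)\le0$ and $f(w)-V(x)+u=0$.

In this section (A1)–(A3) and partial calmness are in force. Define the $C^1$ function
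$$\varphi(w)=f(w)+\frac{F(w)-F(\bar w)}{\mu},\qquad\text{so that}\quad\varphi(\bar w)=V(\bar x).$$

**Lemma 3.1** *For all $w=(x,y)$ near $\bar w$ with $g(w)\le0$, one has $V(x)\le\varphi(w)$.*

**Proof.** For such $w$ we have $w\in X\times Y$, $V(x)\le f(w)$ and $f(w)-\varphi(w)<\delta$. If $f(w)-V(x)<\delta$, take $u=V(x)-f(w)$ in Definition 3.1. Otherwise $V(x)\le f(w)-\delta<\varphi(w)$. ∎

Let $L(x,z,\alpha,\sigma)=\alpha f(x,z)+\langle\sigma,g(x,z)\rangle$. Let $T$ be the set of lower level solutions together with their normalized Fritz John multipliers, that is, the set of $(z,\alpha,\sigma)\in\Sigma_{\bar x}\times R_+\times R^m_+$ such that
$$\alpha+\sum_j\sigma_j=1,\qquad \nabla_zL(\bar x,z,\alpha,\sigma)=0,\qquad\langle\sigma,g(\bar x,z)\rangle=0 .$$
The set $\Sigma_{\bar x}=\{z:(\bar x,z)\in K,\ f(\bar x,z)\le V(\bar x)\}$ is compact, and hence so is $T$. Define a continuous map $a:T\to R^{n_1+n_2}$ by
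$$a(z,\alpha,\sigma)=\alpha\nabla\varphi(\bar w)-\big(\nabla_xL(\bar x,z,\alpha,\sigma),\,0\big).$$

**Proposition 3.1** *Suppose that $d=(p,q)\in R^{n_1}\times R^{n_2}$ satisfies $\langle\nabla g_j(\bar w),d\rangle<0$ for all $j\in\bar I$. Then $\langle a(z,\alpha,\sigma),d\rangle\ge0$ for some $(z,\alpha,\sigma)\in T$.*

**Proof.** For large integers $k$, consider the following problem in the variables $(t,z)$:

$$
\begin{array}{lll}
(Q_k)\quad&\min& f(\bar x+tp,z)-\varphi(\bar w+td)-t^2\\
&\text{s.t.}& g(\bar x+tp,z)\le0,\quad z\in Y,\quad 0\le t\le 1/k .
\end{array}
$$

At $t=0$ the objective is nonnegative at every feasible $z$, because $\varphi(\bar w)=V(\bar x)$. At $t=1/k$ we have $g(\bar w+td)\le0$ by the choice of $d$. Lemma 3.1 then gives $V(\bar x+tp)<\varphi(\bar w+td)+t^2$, so the objective is negative at some feasible $z$. For large $k$, the feasible points with nonpositive objective satisfy $(\bar x+tp,z)\in K$, and so they form a compact set. Therefore $(Q_k)$ has a solution $(t_k,z_k)$, its value is negative, and
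$$t_k>0 .$$

Put $x_k=\bar x+t_kp$. Along a subsequence, $z_k$ converges to some $z$ with $(\bar x,z)\in K$ and $f(\bar x,z)\le\varphi(\bar w)=V(\bar x)$. Thus $z\in\Sigma_{\bar x}\subset\operatorname{int}Y$, and $z_k\in\operatorname{int}Y$ for large $k$.

The constraints $t\ge0$ and $z\in Y$ can therefore be ignored near $(t_k,z_k)$. Proposition 2.2 gives multipliers $\alpha_k\ge0$ for the objective, $\sigma_k\ge0$ for $g$, and $\nu_k\ge0$ for $t\le1/k$, not all zero, such that

$$\nabla_zL(x_k,z_k,\alpha_k,\sigma_k)=0,\qquad\langle\sigma_k,g(x_k,z_k)\rangle=0,\tag{1}$$

$$\alpha_k\big(\langle\nabla\varphi(\bar w+t_kd),d\rangle+2t_k\big)-\langle\nabla_xL(x_k,z_k,\alpha_k,\sigma_k),p\rangle=\nu_k\ge0 .\tag{2}$$

By (2), $(\alpha_k,\sigma_k)=0$ would force $\nu_k=0$. We may therefore scale the multipliers so that the entries of $(\alpha_k,\sigma_k)$ sum to one, and pass to a subsequence along which $(\alpha_k,\sigma_k)\to(\alpha,\sigma)$. In the limit, (1) gives $(z,\alpha,\sigma)\in T$ and (2) gives $\langle a(z,\alpha,\sigma),d\rangle\ge0$. ∎

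## 4 Necessary optimality conditions for BLPP

For $z\in\Sigma_{\bar x}$ and $\lambda\in\{0,1\}$, the lower level multiplier sets of [13] are
$$M^\lambda_{\bar x}(z)=\{\pi\in R^m_+:\ \lambda\nabla_yf(\bar x,z)+\nabla_yg(\bar x,z)^\top\pi=0,\ \ \langle\pi,g(\bar x,z)\rangle=0\}.$$
The condition $M^0_{\bar x}(z)=\{0\}$ is the Mangasarian–Fromovitz condition in dual form.

**Theorem 4.1 (Ye and Zhu)** *Let $(\bar x,\bar y)$ solve BLPP, let (A1)–(A3) hold, and let SLPP be partially calm at $(\bar x,\bar y)$ with modulus $\mu$. Suppose that $M^0_{\bar x}(z)=\{0\}$ for every $z\in\Sigma_{\bar x}$. Then there are $r\in R^m_+$, an integer $I\le n_1+1$, weights $\lambda_1,\dots,\lambda_I\ge0$ with sum one, points $y_i\in\Sigma_{\bar x}$ and multipliers $\pi_i\in M^1_{\bar x}(y_i)$ such that*

$$0=\nabla_xF(\bar w)+\nabla_xg(\bar w)^\top r+\mu\Big[\nabla_xf(\bar w)-\sum_{i=1}^I\lambda_i\big(\nabla_xf(\bar x,y_i)+\nabla_xg(\bar x,y_i)^\top\pi_i\big)\Big],\tag{3}$$

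$$0=\nabla_yF(\bar w)+\nabla_yg(\bar w)^\top r+\mu\nabla_yf(\bar w),\tag{4}$$

$$0=\langle r,g(\bar w)\rangle .\tag{5}$$

**Proof.** The set $A=a(T)\cup\{\nabla g_j(\bar w):j\in\bar I\}$ is compact. By Proposition 3.1, no $d$ has a negative inner product with all of its elements. So $0\in\operatorname{co}A$ by Proposition 2.1, that is,

$$0=\sum_i\theta_i\,a(y_i,\alpha_i,\sigma_i)+\nabla g(\bar w)^\top\rho.\tag{6}$$

Here the sum is finite, $(y_i,\alpha_i,\sigma_i)\in T$, the numbers $\theta_i,\rho_j$ are nonnegative and not all zero, and $\rho_j=0$ for $j\notin\bar I$.

Each $\alpha_i$ is positive, since otherwise $\sigma_i$ would be a nonzero element of $M^0_{\bar x}(y_i)$. The number $\theta=\sum_i\theta_i\alpha_i$ is positive too. Otherwise every $\theta_i$ would vanish, and the $y$-component of (6) would make $\rho$ a nonzero element of $M^0_{\bar x}(\bar y)$. Put
$$\lambda_i=\theta_i\alpha_i/\theta,\qquad\pi_i=\sigma_i/\alpha_i\in M^1_{\bar x}(y_i),\qquad r=\mu\rho/\theta .$$
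Then (5) holds. Since $\mu\nabla\varphi=\nabla F+\mu\nabla f$, multiplying (6) by $\mu/\theta$ gives (3) and (4). Carathéodory's theorem in $R^{n_1}$ reduces the convex combination in (3) to at most $n_1+1$ terms. ∎

**Remark 4.1** This is the conclusion of [13, Theorem 4.3], with $\lambda=1$, $s=\mu>0$ and $J=1$ in the notation used there. The further hypothesis $\widetilde M^0(\bar x,\bar y)=\{0\}$ of that theorem is redundant, because that set is contained in $M^0_{\bar x}(\bar y)$.

Calmness implies partial calmness, so [13, Theorem 4.2] follows as well. The Fritz John type result [13, Theorem 4.1] needs only Proposition 2.2. Applied to $(P_{\bar x})$, that proposition and $M^0_{\bar x}(\bar y)=\{0\}$ give some $\pi\in M^1_{\bar x}(\bar y)$. One then takes $\lambda=0$, $s=1$, $I=J=1$, $y_1=\bar y$ and $r=\pi_{11}=\pi$.

**Remark 4.2** Assumptions (A2) and (A3) ask no more than the proof in [13] does. The condition $\bar x\in\operatorname{int}X$ is a standing assumption there, and $\Sigma_{\bar x}\subset\operatorname{int}Y$ is a hypothesis of [13, Proposition 3.1], on which that proof depends. That proposition in turn applies [13, Theorem 2.2] to the lower level problem. Hypothesis (H) of the latter requires the sets
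$$\{(x,z)\in X\times Y:\ \|x-\bar x\|\le1,\ g(x,z)\le1,\ f(x,z)\le c\},\qquad c\in R,$$
to be compact. For small $\varepsilon$, the set $K$ is a closed subset of one of them.

**Remark 4.3** Assumption (A3) may be weakened to restricted inf-compactness (cf. [2, Hypothesis 6.5.1], [12]). This asks for $\varepsilon>0$ and a compact $\Omega\subset Y$ that meets $\Sigma_x$ whenever $\|x-\bar x\|<\varepsilon$ and $V(x)<V(\bar x)+\varepsilon$. Replace $\Sigma_{\bar x}$ by $\Sigma_{\bar x}\cap\Omega$ in the definition of $T$. If $k$ is large and $(t,z)$ is feasible for $(Q_k)$ with nonpositive objective, then $z$ can be replaced by a point of $\Sigma_{\bar x+tp}\cap\Omega$ without increasing the objective. So $(Q_k)$ has a solution with $z_k\in\Omega$, and the rest of the proof is the same.

## 5 Two illustrative examples

In both examples $X=[-1,1]$, $g\equiv-1$ and $\bar w=(0,0)$. All multipliers of $g$ therefore vanish, and the constraint qualifications hold trivially. In each case we check that
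$$F(x,y)+f(x,y)-V(x)\ge0=F(0,0)\qquad\text{on }X\times Y.\tag{7}$$
This shows that the interior point $(0,0)$ solves BLPP and that SLPP is partially calm there.

**Example 5.1 (inf-compactness cannot be omitted)** Let
$$Y=R,\qquad F(x,y)=y^2-x,\qquad f(x,y)=y^2\big((1-xy)^2-x^3\big).$$
Every $(P_x)$ has a solution, and $\Sigma_0=\{0\}$, so (A1) and (A2) hold. For $x\le0$, (7) follows from $F\ge0$ and $f\ge V$. For $x>0$ we have $V(x)\le f(x,1/x)=-x$, so the left side of (7) is at least $(1-x^3)y^2\ge0$. However, every $y_i$ must be $0$, and (3) reads $0=-1$ whatever the value of $\mu$.

**Example 5.2 (interiority of $\Sigma_{\bar x}$ cannot be omitted)** Let
$$Y=[-1,1],\qquad F(x,y)=x+2y^2,\qquad f(x,y)=y^2-y^4+xy^3 .$$
Then (A1) and (A3) hold, and $\Sigma_0=\{-1,0,1\}$. Testing $y=\pm1$ gives $V(x)\le-|x|$, so the left side of (7) is at least $y^2(3-y^2+xy)\ge0$. Since $\nabla_yf(0,\pm1)\neq0$, the sets $M^1_0(\pm1)$ are empty. Again every $y_i$ must be $0$, and (3) reads $0=1$.

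## 6 Conclusion

Under (A1)–(A3) and the lower level Mangasarian–Fromovitz condition, the Ye–Zhu conditions at a partially calm solution follow from the Fritz John rule for the smooth problems $(Q_k)$, one passage to the limit, and one separation. The value function is used only through its definition and the inequality $V\le\varphi$, which restates partial calmness.
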